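# The Unavoidable Delay of Steepest-Descent Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest-descent line search on a boxed quadratic program can be held up by long runs of steps that are cut short by the box. For "pairable" equality constraints, List and Simon gave a strategy whose delay is at most the number $\ell$ of variables. We ask how much delay is unavoidable when there are $r$ arbitrary equality constraints and every step must be steepest up to a factor $\tau$. For fixed $r\ge1$ and $0<\tau<1$, and with the identity as Hessian, the best such strategy needs $\Theta(\ell^{r+1})$ iterations in the worst case to halve the distance from the optimal cost. If the columns of the equality matrix have unit length, the answer is $\Theta(\ell^{r})$. The lower bounds hold for every Hessian, and they become exponential when $r$ grows with $\ell$. Replacing the 1-norm by any norm tailored to the equality matrix still leaves $\Omega(\ell^{r-1})$ iterations.

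## 1 Introduction

"Boxed Quadratic Optimization" is the problem of minimizing a convex quadratic function of $\ell$ variables subject to $r$ equality constraints $Ax=b$ and to lower and upper bounds on the variables. The training of Support Vector Machines is a prominent example. The standard solvers move, in each iteration, along a feasible direction that is at least approximately steepest. Such a step may hit the box almost at once and achieve next to nothing. List and Simon [8] introduced *delay sequences* to control this effect. For *pairable* matrices $A$, in which pairwise independent columns are always independent, they showed that their strategy ASD has delay at most $\ell$. ASD is steepest up to a factor $\tau(A)$ that depends on the lengths of the columns.

This is a bound for one strategy. We ask about the best one: *how much delay is forced by the mere requirement that all steps be steep?* The strategy may have memory, look ahead, use dense directions and choose its step sizes freely.

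The closest earlier results concern exact steepest descent for linear costs. De Loera, Hemmecke and Lee [4] bound the number of iterations by the number of circuits of $A$, which is $O(\ell^{r+1})$. Ekbatani, Natura and Végh [5] obtain $O(\ell^2r\chi\log(\chi+\ell))$, where $\chi$ is the circuit imbalance of $A$. Black [3] proves exponential lower bounds for the steepest-*edge* simplex rule, for any norm fixed in advance and even simultaneously for all norms that give the coordinate vectors length one. Bach et al. [2] prove an exponential bound for all active-set pivot rules, but for the *maximization* of a convex function. To our knowledge, no earlier lower bound covers approximately steepest steps through the interior. Our results are as follows:

- For every $\tau>0$ and every Hessian, there is an instance on which every $\tau$-approximate steepest-descent strategy for the 1-norm needs $\lfloor \ell/(2r+2)\rfloor^{r+1}$ iterations to halve the distance from the optimal cost. For columns of unit length, the bound is $\lfloor(\ell-1)/(2r)\rfloor^{r}$ (Theorem 4).
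- Both exponents are optimal. A suitable strategy pays this price only once, as an additive term in its convergence rate (Theorem 9). The linear bound of [8] thus appears as the case $r=1$ of a general law: normalizing the columns saves exactly one factor of $\ell$.
- There is a single matrix, arbitrarily close to a pairable one, that forces $\Omega(\ell^{r-1})$ iterations for every norm (Theorem 5).
- Exact steepest descent is slow already on instances of polynomial encoding length. The bound of [4] has the right order for fixed $r$, and the exponent of $\chi$ in [5] cannot be lowered (Theorem 6).

The main obstacle is that a long path of steepest edges proves nothing, since an approximate strategy can take a chord. We therefore need a polygonal shadow of the feasible region whose edges differ enormously in both slope and length. We obtain it from the back-and-forth pattern by which Rörig, Witte and Ziegler [10] construct zonotopes with large planar sections, combined with a doubly exponential separation of scales. The latter device was used against interior point methods by Allamigeon et al. [1].

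## 2 Notions, Notations and Known Facts

We write $[\ell]=\{1,\dots,\ell\}$, $e_i$ for the $i$-th coordinate vector, and $A_i$ for the $i$-th column of $A$. An instance has the form

$$\min f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t. } x\in P=\{x\in\mathbb R^\ell: Ax=b,\ l\le x\le u\},$$

where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{r\times\ell}$ has rank $r<\ell$. For a sequence $x^{(0)},x^{(1)},\dots$ in $P$, we put $\Delta_n=f(x^{(n)})-\min_Pf$, and $x'$ denotes the successor of $x$.

Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. The *steepness* at $x\in P$ is

$$\sigma(x)=\max\{-\nabla f(x)^\top d:\ d\in\operatorname{cone}(P-x),\ \|d\|\le1\}.$$

It vanishes exactly at the optimal points. For $0<\tau\le1$, a sequence in $P$ is *$\tau$-steep* if it stops only at an optimal point and every step satisfies $x'\neq x$ and

$$-\nabla f(x)^\top(x'-x)\ \ge\ \tau\,\sigma(x)\,\|x'-x\|.\tag{1}$$

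Every $\tau$-approximate steepest-descent strategy in the sense of [8] generates such sequences.

Following [8], $x^{(0)},\dots,x^{(N-1)}$ is a *delay sequence* of length $N$ if $\nabla f(x^{(i)})^\top(x^{(j+1)}-x^{(j)})<0$ for all $i,j<N$. We call a feasible region $P\ni0$ *$N$-hard* (for $\tau$ and $\|\cdot\|$) if, for every $Q$, there is a $w$ such that every $\tau$-steep sequence starting at $0$ has the following two properties:

1. It begins with a delay sequence of length $N$.
2. It satisfies $\Delta_n>\Delta_0/2$ for all $n<N$.

Hardness is not affected by multiplying the norm with a constant, or by adding variables with $l_i=u_i=0$. We use such variables whenever a construction has fewer than $\ell$.

Two standard facts will be needed. First, if $x'$ results from $x$ by exact line search within $P$, then $\nabla f(x')^\top(x-x')\ge0$, and Taylor expansion around $x'$ gives

$$f(x)-f(x')\ \ge\ \tfrac12(x'-x)^\top Q(x'-x).\tag{2}$$

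Second, a *circuit* is a non-zero vector in the kernel of $A$ with minimal support. Every kernel vector $d$ is a sum of at most $\ell$ circuits whose non-zero components have the same signs as the corresponding components of $d$ (see [4]). Hence, for a weighted 1-norm, a positive steepness is always attained by a circuit.

## 3 A Close Look at Steep Sequences

In Section 3.1, we identify a property of a planar shadow of $P$ that makes $P$ hard. In Section 3.2, we construct regions with this property.

### 3.1 From Ladders to Delay Sequences

A *profile* is a concave piecewise linear function $\phi:[0,1]\to\mathbb R$ with $\phi(0)=0$ and positive slopes. A polytope $P\ni0$ with linear forms $t$ (the position) and $g$ (the gain) *realizes* $\phi$ if $t(P)=[0,1]$ and

$$\phi(s)=\max\{g(x):x\in P,\ t(x)=s\}.$$

A *$K$-ladder of length $N$* for $\phi$ consists of points $0<s_1<\dots<s_N<s_{N+1}:=1$ such that $\phi(s_N)\le\phi(1)/3$ and, for all $k\in[N]$,

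$$s_{k+1}>Ks_k\quad\text{and}\quad\phi'_-(s_k)>K\phi'_+(s_k).$$

Here $\phi'_-$ and $\phi'_+$ are the left and the right derivative.

**Lemma 1** *Let $(P,t,g)$ realize a profile with a $K$-ladder of length $N$, where $K=36/\tau$. Assume that, for all $x,y\in P$,*

$$|t(x)-t(y)|-s_1/2\ \le\ \|x-y\|\ \le\ 2t(x)+2t(y)+s_1.\tag{3}$$

*Then $P$ is $N$-hard.*

**Proof:** Let $\lambda_-$ be the smallest slope of $\phi$, and put $\xi=\tau\lambda_-/32$. Define $w$ by $w^\top x=Mg(x)$, where $M$ is so large that

$$\|Qx\|_*\le M\xi\quad\text{and}\quad\tfrac12x^\top Qx<M\phi(1)/3\quad\text{for all }x\in P.\tag{4}$$

We claim that a step satisfying (1) leads from $t(x)\le s_k/2$ to $t(x')\le s_{k+1}/2$, for every $k\in[N]$.

Write $s=s_k$, and pick $y\in P$ with $t(y)=s$ and $g(y)=\phi(s)$. By concavity,

$$h:=g(y)-g(x)\ \ge\ \phi(s)-\phi(s/2)\ \ge\ s\,\phi'_-(s)/2 .\tag{5}$$

Condition (3) gives $\|y-x\|\le4s$, so that $\sigma(x)\ge M(h/(4s)-\xi)$. By (5), we have $2\xi\le\tau h/(8s)$. Thus (1) and (4) imply

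$$g(x')-g(x)\ \ge\ \Big(\frac{\tau h}{4s}-2\xi\Big)\|x'-x\|\ \ge\ \frac{\tau h}{8s}\|x'-x\|.\tag{6}$$

Let $\rho=t(x')/s$. Condition (3) gives $\|x'-x\|\ge(\rho-1)s$. On the other hand, concavity, the ladder property and (5) give

$$g(x')-g(x)\ \le\ h+\phi'_+(s)\,\rho s\ \le\ h\,(1+2\rho/K).$$

Comparison with (6) yields $\tau(\rho-1)/8\le1+\tau\rho/18$. Hence $\rho\le18/\tau=K/2$, which proves the claim.

By induction, $t(x^{(n)})\le s_{n+1}/2$ for all $n<N$. For these $n$, we have $f(x^{(n)})\ge-M\phi(s_N)\ge-M\phi(1)/3$. Moreover $f(0)=0$, and $\min_Pf<-2M\phi(1)/3$ by (4). Therefore $\Delta_n>\Delta_0/2$. Finally, (4) and (6) show that each of the first $N$ steps satisfies $-\nabla f(z)^\top(x'-x)\ge M\xi\|x'-x\|>0$ for every $z\in P$. So the first $N$ points form a delay sequence. ■

### 3.2 Long Ladders from Few Equality Constraints

With one additional equality constraint, a ladder can be replayed $m$ times, each time on a much larger scale.

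**Lemma 2** *Let $(P,t,g)$ realize a profile $\phi$ with a $K$-ladder of length $N$, and let*

$$\tilde P=\Big\{(x,z)\in P\times[0,1]^{2m}:\ t(x)=\sum_{i=1}^{2m}(-1)^{i+1}z_i\Big\}.$$

*Then there are positive weights $\omega_i$ with sum $1$ and a linear form $\tilde g$ such that $\tilde P$, $\tilde t=\sum_i\omega_iz_i$ and $\tilde g$ realize a profile with a $K$-ladder of length $mN$.*

**Proof:** Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest slope of $\phi$. Put $\gamma_i=0$ for odd $i$, $\gamma_i=2^i\lambda_+$ for even $i$, and

$$\tilde g(x,z)=g(x)+\sum_i\gamma_iz_i.$$

Let $\omega_i$ be proportional to $W^i$, where $W>4^m\lambda_+/\lambda_-$, and put $T_i=\omega_1+\dots+\omega_i$. For $p\in[\lambda_-,\lambda_+]$, define

$$\lambda_i(p)=\frac{\gamma_i+(-1)^{i+1}p}{\omega_i}.$$

The numerator lies in $[\lambda_-,4^m\lambda_+]$. Hence $\lambda_1(p)>\dots>\lambda_{2m}(p)>0$.

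Fix $i\in[2m]$ and $\theta\in[0,1]$, and let $z^*=(1,\dots,1,\theta,0,\dots,0)$ with $\theta$ in position $i$. Its alternating sum is $s=\theta$ for odd $i$ and $s=1-\theta$ for even $i$. Pick $x^*\in P$ with $t(x^*)=s$ and $g(x^*)=\phi(s)$. Let $p$ be a one-sided derivative of $\phi$ at $s$. On $\tilde P$, we have the identity

$$\tilde g-\lambda_i(p)\,\tilde t=\big(g(x)-p\,t(x)\big)+\sum_j\omega_j\big(\lambda_j(p)-\lambda_i(p)\big)z_j .$$

The first term is maximized over $P$ by $x^*$, and the second is maximized over the cube by $z^*$. So $(x^*,z^*)$ maximizes $\tilde g$ among the points with the same value of $\tilde t$. The resulting value function $\psi$, which is concave, is therefore given by

$$\psi(T_{i-1}+\omega_i\theta)=\sum_{j<i}\gamma_j+\gamma_i\theta+\phi(s).\tag{7}$$

Its slopes have the form $\lambda_i(p)$, and $\psi(0)=0$. Thus $\psi$ is a profile.

Consider the $mN$ points $T_{i-1}+\omega_is_k$ with $i$ odd and $k\in[N]$. By (7), the slope of $\psi$ drops at such a point by the same factor as the slope of $\phi$ at $s_k$. Now let $W\to\infty$, so that $T_{i-1}/\omega_i\to0$. The ratio of two consecutive points with the same $i$ tends to $s_{k+1}/s_k>K$. The ratio of two consecutive points with different $i$ tends to infinity, and the last point tends to $0$. Since $\phi(1)\le\lambda_+$, the value of $\psi$ at the last point is at most

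$$(1+4+\dots+4^{m-1})\lambda_+<\gamma_{2m}/3\le\psi(1)/3.$$

So the points form a $K$-ladder when $W$ is large. ■

**Corollary 3** *For all $K$ and all integers $m,q\ge1$, there is a profile with a $K$-ladder of length $m^q$ that has the following property. For every $\delta>0$, it is realized by a polytope in variables $x_{j,i}$, $j\in[q]$, $i\in[2m]$, of the form*

$$0\le x\le u,\qquad\sum_ix_{j,i}=\sum_i\alpha_{j+1,i}\,x_{j+1,i}\quad(j=1,\dots,q-1),\tag{8}$$

*with $t(x)=\sum_ix_{q,i}$. Here $0<|\alpha_{j+1,i}|\le\delta$, $\sum_iu_{q,i}=1$, and $\sum_{j<q}\sum_iu_{j,i}\le\delta$.*

**Proof:** Start with the cube $[0,1]^{2m}$, $t=\sum_i\omega_iz_i$ and $g=\sum_i4^iz_i$, where the $\omega_i$ are proportional to $W^i$ and have sum $1$. For large $W$, the profile has the successive slopes $4^i/\omega_i$, and its first $m$ breakpoints form a $K$-ladder. Apply Lemma 2 another $q-1$ times. Let $z_{j,i}$ and $\omega_{j,i}$ be the variables and weights of the $j$-th stage, which we call *level $j$*. The substitution $x_{j,i}=\rho^{\,q-j}\omega_{j,i}z_{j,i}$ leaves the profile unchanged. It yields (8) with $\alpha_{j,i}=\pm\rho/\omega_{j,i}$ and $\sum_iu_{j,i}=\rho^{\,q-j}$. Any sufficiently small $\rho>0$ will do. ■

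## 4 Lower Bounds for Steepest-Descent Strategies

Section 4.1 treats the 1-norm, Section 4.2 treats norms that are chosen after inspecting $A$, and Section 4.3 treats the case $\tau=1$. Corollary 3 is always applied with $K=36/\tau$.

### 4.1 The 1-Norm Revisited

**Theorem 4** *Let $0<\tau\le1$, $r\ge1$ and $\ell\ge2r+2$. For the 1-norm, the following holds:*

1. *There is a $\lfloor\ell/(2r+2)\rfloor^{r+1}$-hard region with $\ell$ variables and $r$ equality constraints.*
2. *There is a $\lfloor(\ell-1)/(2r)\rfloor^{r}$-hard region with $\ell$ variables and $r$ equality constraints such that $\|A_i\|_2=1$ for all $i$.*

**Proof:** Take $\delta=s_1/2$ in Corollary 3. Any two points of the polytope (8) satisfy

$$|t(x)-t(y)|\ \le\ \|x-y\|_1\ \le\ t(x)+t(y)+s_1/2.\tag{9}$$

The first statement follows from Lemma 1 with $q=r+1$ and $m=\lfloor\ell/(2r+2)\rfloor$.

For the second statement, let $q=r$ and $m=\lfloor(\ell-1)/(2r)\rfloor$. Scale the $r-1$ equations in (8) so that all columns have Euclidean length less than $1$. Add a variable $x_0\in[-\|u\|_1,0]$ and the equation $x_0+\sum_{j,i}a_{j,i}x_{j,i}=0$, where $a_{j,i}\in(0,1]$ completes the column of $x_{j,i}$ to unit length. Every point of (8) has exactly one feasible extension, and distances grow by a factor between $1$ and $2$. Hence (9) implies (3), and Lemma 1 applies. ■

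We note three consequences.

- A matrix with one row and no zero entry is pairable. So even on pairable instances, no strategy combines a delay of $o(\ell^2)$ with a factor $\tau$ that is independent of $A$. Some loss like the factor $\tau(A)$ in [8] is necessary.
- The bounds do not depend on $\tau$. By the equivalence of norms, they hold for every norm on $\mathbb R^\ell$ that is fixed before $A$.
- A box with equal sides does not prevent exponential delay. Replace each variable with range $[0,u_{j,i}]$ by two variables with ranges $[0,1]$ and $[u_{j,i}-1,u_{j,i}]$ that are constrained to be equal. This doubles all distances, so (3) still holds. With $m=2$, we get a $2^{\ell/8}$-hard region in a cube of side $1$ whenever $8$ divides $\ell$.

### 4.2 Norms Tailored to the Equality Matrix

For $r=1$, ASD is exact steepest descent for the norm $\sum_i|A_i||d_i|$. One might hope that every matrix has a norm with a similarly small delay. The next result rules this out.

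As in [3], we squeeze a polytope towards a line, on which all norms agree up to a constant. To defeat a norm chosen after $A$, we provide so many lines that their directions span the kernel of $A$, and use the one on which the norm is largest.

**Theorem 5** *Let $0<\tau\le1$, $r\ge3$ and $m=\lfloor\ell/(2r(r-1))\rfloor\ge1$. There is a matrix $A\in\mathbb R^{r\times\ell}$ of rank $r$ such that, for every norm on $\mathbb R^\ell$, some region $\{x:Ax=0,\ l\le x\le u\}$ is $m^{r-1}$-hard. This matrix can be chosen arbitrarily close to a pairable 0/1-matrix.*

**Proof:** We may assume $\ell=2mr(r-1)$. Apply Corollary 3 with $q=r-1$ and any $\delta\le s_1/16$, and put $\alpha_{1,i}=0$. Index the rows of $A$ by the integers modulo $r$. For every residue $p$, create a copy of the variables $x_{j,i}$ and give them the columns

$$e_{p+j}-\alpha_{j,i}\,e_{p+j-1}.$$

Copy $p$ contributes the equations of (8) to the rows $p+1,\dots,p+r-2$, the form $t$ to row $p-1$, and nothing to row $p$. Replacing every $\alpha_{j,i}$ by $0$ gives a pairable 0/1-matrix.

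Now index the columns by a single letter $k$. Column $k$ has the form $e_h-\alpha_ke_{h-1}$, and we call $h$ its *class*. Every class contains a column with $\alpha_k=0$ (from level 1) and a column with $\alpha_k\ne0$ (from level 2). For each $h$, fix an index $k(h)$ with $A_{k(h)}=e_h$. Define $E\in\mathbb R^{\ell\times r}$ by $Ee_h=e_{k(h)}$. Then $AE=I$, so $\Pi=I-EA$ is a projection onto the kernel of $A$, and $\Pi e_{k(h)}=0$.

Let a norm be given. Among all vectors $e_i-e_{i'}$ with $i,i'$ in the same class and $\alpha_i>\alpha_{i'}$, let $v$ maximize $V=\|\Pi v\|$. We claim that

$$\|\Pi e_k\|\le2V\quad\text{for every }k.\tag{10}$$

Indeed, $\Pi e_k=\Pi(e_k-e_{k(h)})$, where $h$ is the class of $k$. If $\alpha_k\neq0$, this vector has norm at most $V$. Otherwise, apply the triangle inequality through a column of class $h$ with non-zero $\alpha$. Since $\Pi\ne0$, (10) also shows that $V>0$.

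Let $v=e_i-e_{i'}$ belong to class $p$, and put $a=\alpha_i-\alpha_{i'}\le2\delta$. Then $Av=-a\,e_{p-1}$. Scale the norm so that $V=a$. Give copy $p$ its box from (8). This copy has no column of class $p$, so we are free to impose $0\le x_i\le1/a$ and $-1/a\le x_{i'}\le0$. Fix all remaining variables to $0$.

Row $p$ now reads $x_i+x_{i'}=0$. Row $p-1$ reads $t(z)=ax_i$, where $z$ is the part of $x$ in copy $p$. The feasible points are therefore exactly the points $x=z+t(z)\,v/a$ with $z$ in the polytope (8). With $t(x):=t(z)$ and $g(x):=g(z)$, they realize the same profile. Moreover,

$$x=\Pi x=\Pi z+t(x)\,\Pi v/a,\qquad\|\Pi v/a\|=1.$$

The polytope (8) has diameter at most $2$ in the 1-norm. By (10), any two feasible points satisfy

$$\big|\,\|x-y\|-|t(x)-t(y)|\,\big|\ \le\ 4V\ \le\ 8\delta\ \le\ s_1/2 .$$

This implies (3), and Lemma 1 completes the proof. ■

The choice $m=2$ gives $2^{\Omega(\sqrt\ell)}$ iterations for every norm. The norm may depend on $A$ and on $Q$. It cannot be allowed to depend on $w$ as well: for $Q=0$ and small $\delta$, the norm $|w^\top d|+\delta\|d\|_1$ makes the direct step to an optimum almost steepest.

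### 4.3 Exact Steepest Descent

The instances above contain very large and very small numbers. For $\tau=1$, short integers suffice.

**Theorem 6** *Let $m\ge2$, $r\ge1$ and $B=10m$. Consider the $\ell=m(r+1)$ variables $x_{j,i}$, $0\le j\le r$, $i\in[m]$, with $Q=0$, $w_{j,i}=2m-i$, and the constraints*

$$0\le x_{j,i}\le(Bm)^j,\qquad B\sum_ix_{j-1,i}=\sum_i(-1)^{i+1}x_{j,i}\quad(j\in[r]).$$

*Started at $0$, steepest descent for the 1-norm with exact line search performs at least $m^{r+1}$ iterations.*

The proof is given in Section A. The matrix is essentially the transpose of the one in [10].

The circuit imbalance $\chi$ is the largest ratio of absolute values of two non-zero components of a circuit. By Cramer's rule and Hadamard's inequality, the matrix in Theorem 6 has $\chi\le(10m+1)^r$. Fixing a large $m$ and letting $r$ grow, we see that no bound of the form $\operatorname{poly}(\ell)\cdot\chi^{c}$ with $c<1$ holds for steepest descent.

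## 5 A Strategy with a Matching Convergence Rate

In this section, $0<\tau<1$ and $\|d\|=\sum_i\nu_i|d_i|$ with positive weights $\nu_i$. Section 5.1 counts the orders of magnitude that the slope of a circuit can have. Section 5.2 presents a strategy that passes each of them in a bounded number of iterations.

### 5.1 Counting the Scales of Circuit Slopes

For $c\in\mathbb R^\ell$, the *$c$-slope* of a circuit $d$ is $-c^\top d/\|d\|$. A *chain* is a sequence of positive $c$-slopes $\lambda_1,\lambda_2,\dots$, all for the same $c$, with $\lambda_{k+1}\le\lambda_k/2$. Let $S$ be the largest length of a chain, over all $c$.

**Lemma 7** *We have $S\le\binom{\ell}{r+1}$. If $\nu_i=\|A_i\|_2$ for all $i$, then $S\le2\sum_{j=0}^r\binom\ell j$.*

**Proof:** The support of a circuit extends to a set of $r+1$ columns of rank $r$, and this set determines the circuit up to a scalar. This gives the first bound.

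For the second bound, consider the hyperplanes $H_i=\{y\in\mathbb R^r:A_i^\top y=c_i\}$. They divide $\mathbb R^r$ into at most $\sum_{j\le r}\binom\ell j$ open cells. Let $\varrho(C)$ be the supremum of the radii of the Euclidean balls in a cell $C$. We claim that every positive $c$-slope $\lambda$ satisfies

$$\sum_{C:\ \varrho(C)\le\lambda}\frac{\varrho(C)}{\lambda}\ \ge\ 1.\tag{11}$$

If we sum (11) over a chain, each cell contributes at most $1+\frac12+\frac14+\dots=2$. So the claim implies the lemma.

Let $d$ be a circuit with support $J$ and slope $\lambda$, and let

$$R=\{y:\ d_i(A_i^\top y-c_i)>0\text{ for all }i\in J\}.$$

Every $y\in R$ satisfies

$$\sum_{i\in J}\nu_i|d_i|\operatorname{dist}(y,H_i)=\sum_{i\in J}d_i(A_i^\top y-c_i)=\lambda\|d\|.$$

Thus $\lambda$ is a weighted average of these distances, and no ball in $R$ has a radius exceeding $\lambda$.

Next, the system $A_i^\top y=c_i+\lambda\nu_i\operatorname{sgn}(d_i)$, $i\in J$, is solvable. Indeed, $d$ is the only dependency among these columns up to a scalar, and it annihilates the right-hand side. A solution is the center of an open ball of radius $\lambda$ in $R$.

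Starting with this ball, process $H_1,\dots,H_\ell$ in turn. Whenever $H_i$ cuts one of the current balls, it splits the diameter perpendicular to $H_i$ into two segments. Replace the ball by the two open balls that have these segments as diameters. They lie inside the old ball and on different sides of $H_i$, and the sum of the radii is unchanged. In the end, we have balls of total radius $\lambda$ in distinct cells. These cells lie in $R$, which proves (11). ■

The last step is an elementary case of the subadditivity of the inradius; see Kadets [6].

### 5.2 Penalized Steepest Descent

Let $L=\max_iQ_{ii}/\nu_i^2$, so that $d^\top Qd\le L\|d\|^2$ for all $d$. At a non-optimal point $x$, strategy PSD (Penalized Steepest Descent) proceeds as follows:

1. Compute a minimizer $v\in P-x$ of $\ \nabla f(x)^\top v+\tau\sigma(x)\|v\|+\frac L2\|v\|^2$.
2. Obtain $x'$ by exact line search in direction $v$.

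Without the middle term, step 1 is the GS-1 rule studied by Ramesh et al. [9]. A penalty proportional to the length of the step is familiar from scaling algorithms [11].

**Lemma 8** *A step of PSD satisfies (1). Moreover, with $\eta=\sqrt{2L(f(x)-f(x'))}$,*

$$\|\nabla f(x')-\nabla f(x)\|_*\le\eta\quad\text{and}\quad\sigma(x')\le\tau\sigma(x)+2\eta .$$

**Proof:** Since $\tau<1$, a short step in a steepest direction makes the objective of step 1 negative. Hence $v\ne0$. Comparing $v$ with $\theta v$ for $\theta\uparrow1$, we get

$$-\nabla f(x)^\top v\ \ge\ \tau\sigma(x)\|v\|+L\|v\|^2 .$$

This proves (1). It also shows that $\nabla f(x+v)^\top v<0$, so the line search goes at least as far as $x+v$. Therefore $f(x)-f(x')\ge f(x)-f(x+v)\ge\frac L2\|v\|^2$, which gives $L\|v\|\le\eta$.

By the Cauchy–Schwarz inequality, $\|Qd\|_*^2\le L\,d^\top Qd$ for all $d$. Together with (2), this gives the bound on the change of the gradient.

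The optimality of $v$ implies

$$-\nabla f(x)^\top d\le(\tau\sigma(x)+L\|v\|)\,\|d\|\quad\text{for all }d\in\operatorname{cone}(P-x-v).$$

The point $x+v$ either equals $x'$ or is an interior point of the segment $[x,x']$. In both cases, every bound that is active at $x+v$ is active at $x'$. So the inequality holds for all $d\in\operatorname{cone}(P-x')$. Replacing $\nabla f(x)$ by $\nabla f(x')$ costs at most $\eta\|d\|$, and the bound on $\sigma(x')$ follows. ■

**Theorem 9** *Let $0<\epsilon\le\Delta_0$. With constants that depend on $\tau$ only, the following holds for PSD:*

1. *If $Q=0$, it reaches an optimum after $O(S)$ iterations.*
2. *If $d^\top Qd\ge\mu\|d\|^2$ for all $d$ and some $\mu>0$, it is within $\epsilon$ of optimality after $O\big(S+\frac L\mu\ln\frac{2\Delta_0}\epsilon\big)$ iterations.*
3. *In general, it is within $\epsilon$ of optimality after $O\big(S+\frac{LD^2}\epsilon+\ln\frac{2\Delta_0}\epsilon\big)$ iterations, where $D$ is the diameter of $P$.*

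**Proof:** Put $\beta=(1-\tau)/4$, and let $\sigma_n,\eta_n$ be the values of $\sigma,\eta$ at $x^{(n)}$. Let $n_1$ be the first index at which $x^{(n)}$ is optimal or $\eta_n>\beta\sigma_n$. We first show that $n_1\le pS$, where $p=\lceil1/\beta\rceil$.

Take any finite $k\le n_1$, and put $c=\nabla f(x^{(k)})$. For $n<k$, Lemma 8 gives $\sigma_{n+1}\le(1-2\beta)\sigma_n$, and hence

$$\|\nabla f(x^{(n)})-c\|_*\ \le\ \beta\sum_{j=n}^{k-1}\sigma_j\ \le\ \sigma_n/2 .$$

A circuit that attains $\sigma_n$ therefore has a $c$-slope $\lambda_n\in[\sigma_n/2,\,3\sigma_n/2]$. Since $(1-2\beta)^p<1/6$, the slopes $\lambda_0,\lambda_p,\lambda_{2p},\dots$ form a chain of length $\lceil k/p\rceil$. Thus $k\le pS$, as required.

If $x^{(n_1)}$ is optimal, we are done. This is always the case for $Q=0$, because then $\eta_n=0$. Otherwise $L>0$ and $\beta^2\sigma_{n_1}^2<2L\Delta_0$. Consider the potential

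$$\Phi_n=\Delta_n+\frac{\beta\sigma_n^2}{2L},$$

which satisfies $\Phi_{n_1}\le(1+1/\beta)\Delta_0$. Lemma 8 and the convexity of the square give $\sigma_{n+1}^2\le\tau\sigma_n^2+\eta_n^2/\beta$. Since $\eta_n^2=2L(\Delta_n-\Delta_{n+1})$, this means

$$\Phi_{n+1}\ \le\ \Phi_n-2\beta^2\sigma_n^2/L.\tag{12}$$

Under the assumption of statement 2, we have $\Delta_n\le\sigma_n^2/(2\mu)$ and $\mu\le L$, so $\Phi_n\le\sigma_n^2/\mu$. By (12), $\Phi_{n+1}\le(1-2\beta^2\mu/L)\Phi_n$, and statement 2 follows.

In general, $\Delta_n\le D\sigma_n$ by convexity. One of the two terms of $\Phi_n$ is at least $\Phi_n/2$, so (12) gives

$$\Phi_n-\Phi_{n+1}\ \ge\ \min\Big\{\frac{\beta^2\Phi_n^2}{2LD^2},\ 2\beta\Phi_n\Big\}.$$

The potential thus falls from $2a$ to $a$ within $O(1+LD^2/a)$ iterations. Summing over $a=\epsilon,2\epsilon,4\epsilon,\dots$ up to $\Phi_{n_1}$ yields statement 3. ■

For the 1-norm and a positive definite $Q$ with condition number $\kappa(Q)$, we can choose $\mu$ so that $L/\mu\le\ell\kappa(Q)$. For fixed $r$ and $\tau$, PSD then needs

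$$O\Big(\ell^{r+1}+\ell\,\kappa(Q)\ln\frac{2\Delta_0}{\epsilon}\Big)$$

iterations, and $\ell^{r+1}$ improves to $\ell^r$ if the columns have unit length. No condition number of $A$ enters. Together with Theorem 4, this answers our question.

**Corollary 10** *Fix $r\ge1$ and $0<\tau<1$, and let $Q=I$ or $Q=0$. The worst-case number of iterations that the best $\tau$-approximate steepest-descent strategy for the 1-norm needs to reach $\Delta_n\le\Delta_0/2$ is $\Theta(\ell^{r+1})$. On matrices with columns of unit length, it is $\Theta(\ell^r)$.*

**Concluding Remarks:** The delay is caused by the steepness requirement itself. Let $Q=I$, and decompose the vector from $x^{(n)}$ to the optimum into at most $\ell$ circuits $d_k$ as in Section 2. Each point $x^{(n)}+d_k$ is feasible. The cost reductions at these points add up to at least $\Delta_n$, because $\sum_k\|d_k\|_2^2\le\|\sum_kd_k\|_2^2$. So the circuit step of largest cost reduction halves $\Delta_0$ within $\ell$ iterations, for every $r$. Rules that take the distance to the box into account, like this one or those of [7], thus have a real advantage beyond pairable instances.

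The long numbers in Theorems 4 and 5 cannot be avoided, at least for linear costs. If $Q=0$ and the integer data $A,w$ have encoding length $\Lambda$, then all positive $(-w)$-slopes in the 1-norm lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. The proof of Theorem 9 then bounds the number of iterations by $O(\Lambda)$.

Two questions remain open. First, PSD uses dense directions and solves a convex subproblem in every iteration. We do not know whether $O(\ell^r)$ can be attained with circuits alone when the columns have unit length. Second, for linear costs and the best norm tailored to $A$, our bounds leave the exponent between $r-1$ and $r$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

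[3] A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

[4] J. A. De Loera, R. Hemmecke, and J. Lee. On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond. *SIAM Journal on Optimization*, 25(4):2494–2511, 2015.

[5] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[6] V. Kadets. Coverings by convex bodies and inscribed balls. *Proceedings of the American Mathematical Society*, 133(5):1491–1495, 2005.

[7] N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

[8] N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Annual Conference on Learning Theory*, 2009.

[9] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

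[10] T. Rörig, N. Witte, and G. M. Ziegler. Zonotopes with large 2D-cuts. arXiv:0710.3116, 2007.

[11] A. S. Schulz and R. Weismantel. The complexity of generic primal algorithms for solving general integer programs. *Mathematics of Operations Research*, 27(4):681–692, 2002.

## A Proof of Theorem 6

Call a point *sorted* if, on every level $j$, a variable $x_{j,i}$ is positive only when $x_{j,1},\dots,x_{j,i-1}$ are at their upper bound. A sorted level is determined by its sum. While one variable of a sorted level $j\ge1$ crosses its range, the alternating sum of that level crosses $[0,(Bm)^j]$. The sum of level $j-1$ then crosses its entire range $[0,m(Bm)^{j-1}]$.

Hence the sorted feasible points, ordered by the sum of level $r$, form a path that starts at $0$ and has $m^{r+1}$ segments. Along a segment, exactly one variable $x_{j,i_j}$ moves on each level, and $x_{0,i_0}$ moves from one bound to the other. The variables $x_{j,i}$ with $i<i_j$ are at their upper bound, and those with $i>i_j$ are $0$.

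Let $x$ be the initial point of a segment, and let $d$ be its direction. Line search along $d$ stops at the end of the segment. It therefore suffices to show that $d$ is profitable and is, up to scaling, the only steepest direction at $x$.

We have $d_{r,i_r}>0$ and $|d_{j-1,i_{j-1}}|=|d_{j,i_j}|/B$. Since $m\le w_{j,i}<2m$, the slope $\lambda=w^\top d/\|d\|_1$ satisfies $0<\lambda<2m$. Put $y_0=0$ and

$$\bar w_{j,i}=2m-i+(-1)^{i+1}y_j-By_{j+1},$$

where $y_1,\dots,y_{r+1}$ are determined successively by the conditions $\bar w_{j,i_j}=\lambda\operatorname{sgn}(d_{j,i_j})$. Every kernel vector $v$ satisfies

$$\bar w^\top v=w^\top v-By_{r+1}\sum_iv_{r,i}.$$

Since $\bar w^\top d=\lambda\|d\|_1=w^\top d$, the choice $v=d$ shows that $y_{r+1}=0$. So $\bar w$ and $w$ agree on the kernel.

By induction, $|y_{j+1}|\le(4m+\frac12)/B<\frac12$. Hence $\bar w_{j,i}$ is strictly decreasing in $i$. In particular, $\bar w_{j,i}>-\lambda$ for $i<i_j$, and $\bar w_{j,i}<\lambda$ for $i>i_j$.

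A feasible direction $v$ at $x$ has $v_{j,i}\le0$ for $i<i_j$ and $v_{j,i}\ge0$ for $i>i_j$. Therefore

$$w^\top v=\bar w^\top v\le\lambda\|v\|_1,$$

and equality requires the support of $v$ to lie in that of $d$. On this support, the equality constraints determine $v$ up to a scalar. So equality holds only for positive multiples of $d$. ■
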